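\documentclass[aps,pra,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\UT}{\mathcal U_T}
\newcommand{\PT}{\mathcal P_T}

\begin{document}

\title{Globally driven population transfers under perfect Rydberg blockade:\\
Every local optimum is global}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ two-level systems with distinct Rabi frequencies, prepared in their ground states and driven by one pulse of bounded amplitude and free phase. This is the model of globally driven atoms under perfect Rydberg blockade. For every $N$, every duration and every concave $C^2$ function of the final populations, we prove that each local maximum is global. For smooth pulses of full amplitude, the first- and second-order necessary conditions are already sufficient, and the second reduces to a sign test on the poles of an explicit function. We also prove that a locally time-optimal transfer to prescribed populations is globally time-optimal, and that there are at most $2^{N-1}$ such pulses up to a constant phase. For concave functions of the return amplitudes, which describe gates with prescribed phases, the two conditions remain sufficient if the laser phase varies by at most $\pi$. The absence of traps does not extend to arbitrary target states: for $N=2$, an arbitrarily small tilt of the targets creates one.
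\end{abstract}

\maketitle

\section{Introduction}

The standard tools of quantum optimal control are local. The Pontryagin Maximum Principle (PMP) gives necessary conditions for optimality \cite{AS}, and gradient methods such as GRAPE \cite{Khaneja} stop when they can no longer improve a pulse by a small change. Their output is optimal for certain only if the problem has no \emph{traps}, i.e. no local optima other than the global ones.

It has long been argued that traps are rare when the controls are unconstrained \cite{Rabitz}. For one qubit and a sufficiently long duration, their absence is a theorem \cite{Pechen}. Time-optimal control lies in the opposite regime, since the amplitude is bounded and there is no time to spare. Amplitude bounds create traps already for one qubit with one control \cite{Zhdanov}. Numerical studies find traps near the quantum speed limit \cite{Larocca}, and glassy landscapes for interacting qubits \cite{Day}. Traps also occur in symmetric quantum signal processing \cite{Wang}.

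The question is concrete for Rydberg atoms in the blockade regime, where optimized global pulses are used for gates \cite{JP} and for the control of atomic clusters \cite{Cesa,Fromonteil}. The dynamics reduces to $N$ two-level systems (TLSs) with different Rabi frequencies and a common control, a model also studied in Ref.~\cite{Boozer}. For two and three TLSs, Fromonteil \emph{et al.} address global optimality by a numerical search over the characteristics of the Hamilton--Jacobi--Bellman equation \cite{Fromonteil}. Certified bounds for a different cost, the Rydberg exposure of a CZ gate, are given in Ref.~\cite{Zhao}. Astolfi, Jandura and Pupillo \cite{AJP} classify the PMP extremals for $N=2$, show that the detuning of a normal extremal moves in a quartic potential, and find that their candidates coincide with those of GRAPE. They point out that necessary conditions are treated as sufficient in practice, and that existence and uniqueness of the candidates are largely open.

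Here we settle these questions for population transfers, for every $N$. We prove that (i) at every fixed duration, above or below the speed limit, concave $C^2$ functions of the final populations have no traps; (ii) for these objectives, a smooth full-amplitude pulse with zero gradient and nonpositive Hessian is a global optimum; (iii) a locally time-optimal transfer to prescribed populations is globally time-optimal, and there are at most $2^{N-1}$ optimal pulses up to a constant phase. This covers the simultaneous excitation called \textbf{Case (i)} in Ref.~\cite{AJP}, as well as all selective excitations. We then show that (iv) statement (ii) extends to gates with prescribed phases when the laser phase varies by at most $\pi$, and that (v) general target states do have traps. No genericity assumption is made, and abnormal extremals are included.

The proofs treat the squared Rabi frequency as a complex variable. The first-order condition then gives an exact quadrature formula, which compares an extremal with every other pulse. The second-order condition forces the nodes of this formula to be real and fixes the signs of its weights. Several ingredients come from elsewhere. The description of responses by inequalities and spectral factorization is the continuous analogue of that for composite pulses and quantum signal processing \cite{LYC,Gilyen}. Our Lax matrix is of Gaudin type \cite{Gaudin}, and our test variations are infinitesimal dressing transformations \cite{ZS}. The local algebra in Lemma~\ref{lem:sign} adapts the proof by Legat, Yuan and Parrilo that rank-two sums of squares of univariate polynomials have no spurious local minima \cite{Legat}.

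Section~\ref{sec:model} sets up the model, and Sec.~\ref{sec:OC} states the results. Section~\ref{sec:proofs} contains their proofs, and the Appendix supplies the estimates on entire functions.

\section{From Rydberg Blockade to Entire Functions}\label{sec:model}

Under perfect blockade, a group of $z$ driven atoms is a TLS with Hamiltonian \cite{AJP,Fromonteil}
\begin{equation}
H(t,z)=\frac{\sqrt z}{2}\Big(u(t)\,|0\rangle\langle 1|+\text{h.c.}\Big),
\qquad u=\Omega e^{i\varphi}.
\end{equation}
We consider $N$ such systems with arbitrary $0<z_1<\dots<z_N$, all starting in $|0\rangle$. Reference~\cite{AJP} has $z_k=k$. We set $\Omega_{\max}=1$, so that a \textbf{pulse} of duration $T>0$ is an element of
\[
\UT=\{u:[0,T]\to\mathbb C\text{ measurable},\ |u|\le1\}.
\]
Shorter pulses are extended by zero. We call a pulse \textbf{smooth} if $u=e^{i\varphi}$ with $\varphi\in C^2[0,T]$. Its detuning is $\Delta=\dot\varphi$.

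Let $\omega=\sqrt z$ be complex, let $U(t,\omega)$ be the propagator, and write $h^*(z)=\overline{h(\bar z)}$. With $D=\diag(1,-i\omega)$, the matrix $Y=D^{-1}UD$ satisfies
\begin{equation}\label{eq:Y}
\dot Y=GY,\qquad
G=\frac12\begin{pmatrix}0&-zu\\ \bar u&0\end{pmatrix},\qquad
Y=\begin{pmatrix}a&-zb^*\\ b&a^*\end{pmatrix}.
\end{equation}
The state is $a|0\rangle-i\omega b|1\rangle$, and $a,b$ are entire in $z$. Unless a time is indicated, $Y,a,b$ are taken at $t=T$. The final ground-state population is the \textbf{profile}
\begin{equation}\label{eq:P}
P=aa^*=1-zbb^*.
\end{equation}
A subscript $v$ marks the same quantities for another pulse $v$.

We use the following standard facts. The propagator over a time interval of length $t$ has norm at most $e^{t|\Im\omega|/2}$. Hence
\begin{equation}\label{eq:growth}
|a|,\ |\omega b|\le E(z):=e^{T|\Im\sqrt z|/2},\qquad a|_{z=0}=1 .
\end{equation}
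The set $\UT$ is weakly compact in $L^2$. By the Dyson series, weak convergence of pulses implies locally uniform convergence of $Y$. The symmetries $u\mapsto e^{i\alpha}u$ and $u\mapsto\bar u$ send $(a,b)$ to $(a,e^{-i\alpha}b)$ and $(a^*,b^*)$, respectively, and preserve $P$.

Every profile belongs to the \emph{convex} set
\begin{equation}
\PT=\Big\{P\text{ entire}:\ P=O(E^2),\ P(0)=1,\ P\ge0\text{ and }\frac{1-P}{z}\ge0\text{ on }\mathbb R\Big\}.
\end{equation}
In particular $0\le P\le1$ for $z\ge0$. The constraint on the unphysical half-line $z<0$ will also be needed.

For $j\ge1$, let $\mathcal D_j=\{\omega^2:|T\omega-\pi j|<1\}$. These regions are disjoint and symmetric under conjugation. They avoid the negative axis and the circles $\Gamma_n=\{|z|=\pi^2(n+\frac12)^2/T^2\}$. Zeros are always counted with multiplicity. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:entire}
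Let $u\in\UT$ be smooth.
\begin{enumerate}
\item[(a)] For large $|z|$ outside the $\mathcal D_j$, we have $|a|,|\omega b|\ge cE$ with $c>0$. For large $j$, the region $\mathcal D_j$ contains exactly one zero of $ab$.
\item[(b)] An entire function $g=O(E^2)$ that vanishes to second order at all but finitely many zeros of $ab$ is identically zero.
\item[(c)] If $v\in\UT$ and $(a_v,b_v)=(a,b)$, then $v=u$ almost everywhere.
\item[(d)] Suppose that $ab$ has $n<\infty$ non-real zeros. The pulses $v\in\UT$ with $P_v=P$ give at most $2^n$ pairs $(a_v,b_v)$, up to a constant phase in $b_v$. If $n\le1$, these pulses are $e^{i\alpha}u$ and $e^{i\alpha}\bar u$. If $n=0$, then $u$ is constant.
\end{enumerate}
\end{lemma}

\section{Local and Global Optimal Control}\label{sec:OC}

The word ``local'' refers to the $L^1$ distance between pulses, which on $\UT$ defines the same topology as the $L^2$ distance. A pulse that reaches a target is \textbf{locally time-optimal} if it is not a limit of strictly shorter pulses reaching that target.

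For a smooth pulse we also use phase variations $e^{i\epsilon\eta}u$, with $\eta\in C^1([0,T],\mathbb R)$. We call $u$ \textbf{stationary} for an objective $J$ if, for every $\eta$,
\[
J(e^{i\epsilon\eta}u)=J(u)+\epsilon^2Q(\eta)+o(\epsilon^2).
\]
The quadratic form $Q$ is the \textbf{second variation}. A smooth local maximizer is stationary and has $Q\le0$.

\begin{theorem}[Fixed duration]\label{thm:fixed}
Let $N\ge1$ and $T>0$. Let $F$ be concave and $C^2$ on a neighborhood of $[0,1]^N$, and let $J(u)=F(P(z_1),\dots,P(z_N))$.
\begin{enumerate}
\item[(a)] Every local maximizer of $J$ on $\UT$ is a global maximizer. Its profile maximizes $F(P(z_1),\dots,P(z_N))$ over all of $\PT$.
\item[(b)] Let $u$ be smooth and stationary. Let $\kappa_k$ be the partial derivatives of $F$ at its final populations, and set
\begin{equation}\label{eq:Psi}
q=a^*b,\qquad
\Psi(z)=\frac1{q(z)}\sum_k z_k\kappa_k\,\frac{q(z)-q(z_k)}{z-z_k}.
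\end{equation}
The following are equivalent:
\begin{enumerate}
\item[(1)] $Q\le0$;
\item[(2)] all poles of $\Psi$ are real and simple, with positive residue where $P=1$ and negative residue where $P=0$;
\item[(3)] $u$ is a global maximizer on $\UT$.
\end{enumerate}
\item[(c)] Suppose that $\max_{\UT}J<\max_{[0,1]^N}F$. Then all maximizers are smooth and have the same profile, and $ab$ has at most $N-1$ non-real zeros. Up to a constant phase there are at most $2^{N-1}$ maximizers.
\end{enumerate}
\end{theorem}

We will see that $P\in\{0,1\}$ at every pole of $\Psi$. Taking for $F$ minus a squared distance, part (a) shows that the reachable population vectors are exactly the vectors $(P(z_k))_k$ with $P\in\PT$. They therefore form a convex set.

\begin{theorem}[Minimal time]\label{thm:time}
Let $(P_1^\circ,\dots,P_N^\circ)\in[0,1]^N$ differ from $(1,\dots,1)$, and consider the target $P(z_k)=P_k^\circ$, $k=1,\dots,N$. Time-optimal pulses exist, and every locally time-optimal pulse is globally time-optimal. All of them are smooth and have the same profile. Up to a constant phase there are at most $2^{N-1}$ of them. For $N=2$, the optimal pulse is unique up to $\varphi\mapsto\pm\varphi+\alpha$.
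\end{theorem}

To state the result for gates, we recall the PMP in our coordinates. The endpoint map is $\mathcal E(u)=(Y(z_k))_k$, with values in a copy of $SU(2)^N$. Put
\[
M(x,\xi)=\begin{pmatrix}ix&-z\xi^*\\ \xi&-ix\end{pmatrix}.
\]
A \textbf{costate} is a family of solutions $X_k(t)=M(x_k,\xi_k)$ of $\dot X=[G,X]$ at $z=z_k$, with $x_k$ real. Equivalently,
\begin{equation}\label{eq:adj}
\dot\xi_k=i\bar u\,x_k,\qquad \dot x_k=-z_k\Im(u\xi_k).
\end{equation}
It represents the covector at $\mathcal E(u)$ given by the differential of
\begin{equation}\label{eq:Lag}
\mathcal L(v)=\sum_k\frac1{2z_k}\tr\big[X_k(T)\,Y_v(z_k)\,Y(z_k)^{-1}\big].
\end{equation}
By Duhamel's formula, the first variation of $\mathcal L$ at $u$ is $-\frac12\int\Re(\delta u\sum_k\xi_k)\,dt$. Thus both the maximum condition of the PMP and stationarity of $\mathcal L$ under phase variations imply
\begin{equation}\label{eq:ext}
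\Im\Big(u\sum_k\xi_k\Big)=0\quad\text{almost everywhere}.
\end{equation}

We use the PMP in two standard forms \cite[Ch.~12]{AS}. Both are local, because needle variations are small in $L^1$.
\begin{itemize}
\item Call $\mathcal E$ \emph{open at $u$} if it maps every neighborhood of $u$ in $\UT$ onto a neighborhood of $\mathcal E(u)$. If $\mathcal E$ is not open at $u$, then some nonzero costate satisfies Eq.~\eqref{eq:ext}.
\item If $u$ is locally time-optimal for a target submanifold, then some nonzero costate satisfies Eq.~\eqref{eq:ext} and annihilates the tangent space of the target.
\end{itemize}

\begin{theorem}[Gates with prescribed phases]\label{thm:gate}
Let $u\in\UT$ be smooth, with $\max\varphi-\min\varphi\le\pi$.
\begin{enumerate}
\item[(a)] Let $J=F(a(z_1),\dots,a(z_N))$, with $F:\mathbb C^N\to\mathbb R$ concave and $C^2$. If $u$ is stationary and $Q\le0$, then $u$ maximizes $J$ on $\UT$.
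\item[(b)] Suppose that $\Delta(T-t)=\Delta(t)$, and that $u$ implements a phase gate $a(z_k)=e^{i\vartheta_k}$, $k=1,\dots,N$, other than the identity. Suppose that a nonzero costate satisfies Eq.~\eqref{eq:ext}, and that the second variation of $\mathcal L$ is nonpositive on the phase variations that preserve $\mathcal E$ to first order. Then no shorter pulse implements this gate.
\end{enumerate}
\end{theorem}

The last hypothesis in (b) is the classical second-order condition for a fixed endpoint \cite[Ch.~20]{AS}. Finally, Theorem~\ref{thm:fixed}(a) cannot be extended to all state-to-state fidelities.

\begin{theorem}[Traps for tilted targets]\label{thm:trap}
Let $(z_1,z_2)=(1,2)$ and $T=\pi$. There are target states $|\phi_1\rangle,|\phi_2\rangle$, arbitrarily close to $|1\rangle$, for which $\sum_k|\langle\phi_k|\psi_k(T)\rangle|^2$ has a local maximizer on $\UT$ that is not global. Here $|\psi_k\rangle$ is the state of the $k$-th TLS.
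\end{theorem}

\section{The spectral approach}\label{sec:proofs}

We first derive the quadrature formula and reduce the problem to smooth pulses. We then analyze the second variation and prove the four theorems in order. The symbol $\sum\Res$ denotes $\lim_n\frac1{2\pi i}\oint_{\Gamma_n}dz$.

\subsection{From PMP to a quadrature formula}\label{sec:quad}

Let $u$ be smooth, with a costate satisfying Eq.~\eqref{eq:ext}. Define
\[
x(t,z)=\sum_k\frac{x_k(t)}{z-z_k},\qquad
\xi_t(z)=\sum_k\frac{\xi_k(t)}{z-z_k},\qquad L(t,z)=M(x,\xi_t).
\]
For real $z$, Eq.~\eqref{eq:adj} gives $\dot\xi_t=i\bar ux$ and $\dot x=-z\Im(u\xi_t)+\Im(u\sum_k\xi_k)$. The last term vanishes. Hence $\dot L=[G,L]$ for \emph{all} $z$, and $L(T)Y=YL(0)$.

In all our applications $x_k(0)=x_k(T)$ for every $k$. Writing $x$ for $x(0,z)=x(T,z)$, the first column of the last identity becomes
\begin{equation}\label{eq:lax}
\xi_T^*\,b=b^*\xi_0,\qquad \xi_T\,a-a^*\xi_0=2ixb.
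\end{equation}

Now let $u$ be stationary for the objective of Theorem~\ref{thm:fixed}. If $\delta Y\,Y^{-1}=M(y,\upsilon)$ at a real $z$, then $\delta P=-2z\Re(\bar\upsilon\,\bar ab)$. The differential of $J$ is therefore the costate with
\[
x_k(T)=0,\qquad \xi_k(T)=2z_k\kappa_k\,(a^*b)(z_k).
\]
It satisfies Eq.~\eqref{eq:ext}. Conjugation by $Y(z_k)$ gives $x_k(0)=0$ and $\xi_k(0)=2z_k\kappa_k(ab)(z_k)$. With $R(z)=\sum_kz_k\kappa_k/(z-z_k)$, Eqs.~\eqref{eq:Psi} and \eqref{eq:lax} yield
\begin{equation}\label{eq:three}
\Psi=R-\frac{\xi_T}{2a^*b}=R-\frac{\xi_0}{2ab}=R-\frac{\xi_T^*}{2ab^*}=\Psi^*.
\end{equation}
The residues at the $z_k$ cancel in $\Psi a^*b$ and in $\Psi ab$. These two functions are thus entire, and so are $\Psi ab^*$ and $\Psi a^*b^*$. Since $aa^*+zbb^*=1$, a pole $\zeta$ of $\Psi$ of order $m$ is of one of two types:
\begin{itemize}
\item a \textbf{$b$-pole}, where $b$ and $b^*$ vanish to order at least $m$ and $P(\zeta)=1$;
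\item an \textbf{$a$-pole}, where $a$ and $a^*$ vanish to order at least $m$ and $P(\zeta)=0$.
\end{itemize}
A real $a$-pole is positive, because $\zeta|b(\zeta)|^2=1$.

\begin{lemma}\label{lem:quad}
If $g$ is entire, $g(0)=0$ and $g=O(E^2)$, then
\begin{equation}\label{eq:quad}
\sum_k\kappa_k\,g(z_k)=\sum\Res\frac{\Psi g}{z}.
\end{equation}
\end{lemma}

\begin{proof}
The left side is $\sum\Res(Rg/z)$. On $\Gamma_n$ we have $\xi_T=O(|z|^{-1})$, so Lemma~\ref{lem:entire}(a) gives $(R-\Psi)g/z=O(|z|^{-3/2})$. The integral of this difference tends to zero.
\end{proof}

\subsection{Abnormal and non-smooth extremals}

For an abnormal extremal $\sum_k\xi_k$ vanishes identically, so Eq.~\eqref{eq:ext} does not determine the control. The next lemma treats normal and abnormal extremals together. We say that $u$ has \textbf{slack} if it is a limit of strictly shorter pulses with the same endpoint $\mathcal E(u)$.

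\begin{lemma}\label{lem:reg}
(a) A pulse with a nonzero costate satisfying Eq.~\eqref{eq:ext} is smooth or has slack. (b) The map $\mathcal E$ is open at every pulse that is not smooth.
\end{lemma}

\begin{proof}
(a) If all $\xi_k$ vanish identically, some $x_k$ is a nonzero constant. Then $u=0$, which has slack. Otherwise, put $p_j=\sum_kz_k^j\xi_k$ and $r_j=\sum_kz_k^jx_k$, so that
\[
\dot p_j=i\bar u\,r_j,\qquad \dot r_j=-\Im(up_{j+1}).
\]
By the Vandermonde determinant, there is a least $j\ge0$ with $p_j\not\equiv0$.

We claim that $\Im(up_j)=0$ almost everywhere. For $j=0$ this is Eq.~\eqref{eq:ext}. For $j>0$, the identity $p_{j-1}\equiv0$ gives $r_{j-1}=0$ almost everywhere on $\{u\ne0\}$. Hence $\dot r_{j-1}=0$ almost everywhere on that set, which proves the claim.

It follows that $\frac d{dt}|p_j|^2=2r_j\Im(up_j)=0$, and we normalize $|p_j|=1$. Then $u=\lambda\bar p_j$ with $\lambda(t)\in[-1,1]$. Setting $u=\bar p_j$ in Eq.~\eqref{eq:adj} defines a polynomial vector field. It preserves $|p_j|$ and every $x_k^2+z_k|\xi_k|^2$, so it is complete. Our costate follows this field with speed $\lambda(t)$. Therefore
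\[
u(t)=\lambda(t)\,\hat u\Big(\int_0^t\lambda\Big),
\]
where $\hat u$ is real-analytic and of modulus one on $\mathbb R$.

For fixed $\hat u$, the endpoint of any pulse of this form depends only on $\ell=\int_0^T\lambda$. If $|\ell|=T$, then $\lambda\equiv\pm1$ and $u$ is smooth. If $|\ell|<T$, replace $\lambda$ by $(1-\epsilon)\lambda+\epsilon\ell/T$. The new pulse has the same endpoint and amplitude at most $1-\epsilon(1-|\ell|/T)$, so it can be compressed in time by this factor. The compressed pulses tend to $u$ in $L^1$ as $\epsilon\to0$.

(b) If $u$ were not smooth and $\mathcal E$ were not open at $u$, then $u$ would have slack, by the PMP and (a). The generators $\bigoplus_ki\sqrt{z_k}\,\sigma_{x}$ and $\bigoplus_ki\sqrt{z_k}\,\sigma_{y}$ produce all odd powers of the $\sqrt{z_k}$ under commutators, so they generate $\mathfrak{su}(2)^N$. By the Chow--Rashevskii theorem \cite{AS}, pulses of any fixed positive duration reach a neighborhood of the identity. Append such pulses to the shorter approximants of $u$, filling the time up to $T$. This shows that $\mathcal E$ is open at $u$, a contradiction.
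\end{proof}

\subsection{Smooth extremals and the second variation}

For a phase variation $\eta$, write $Y+\epsilon Y_1+\epsilon^2Y_2+\cdots$ for the perturbed matrix, and similarly for $a,b,P$. The Appendix shows that $a_j=O(E)$ and $P_j=O(E^2)$. We now construct variations that leave the whole profile unchanged to first order.

\begin{lemma}\label{lem:dress}
Let $u$ be smooth, and let $\theta=\theta^*$ be a rational function vanishing at infinity. Consider the real phase variation
\begin{equation}\label{eq:eta}
\eta_\theta(t)=2\sum\Res\big[\theta(z)\,b(t,z)\,b^*(t,z)\big].
\end{equation}
If $\theta b$ is entire, then $a_1=0$ and $b_1=i\theta b$. If $\theta a$ is entire, then $a_1=i(\theta-\theta(0))a$ and $b_1=i\theta(0)b$. In both cases $P_1\equiv0$.
\end{lemma}

\begin{proof}
For a function $h$ with finitely many poles, let $h_-$ be the sum of its principal parts. Then $(zh)_-=zh_--\sum\Res h$. With $a,b$ taken at time $t$, set
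\[
y=\theta-2z(\theta bb^*)_-,\qquad \upsilon=2i(\theta a^*b)_-,\qquad X=M(y,\upsilon).
\]
Equation~\eqref{eq:Y} gives
\begin{equation}\label{eq:bloch}
\frac d{dt}(bb^*)=\frac12(ua^*b+\bar uab^*),\qquad
\frac d{dt}(a^*b)=\frac{\bar u}2(1-2zbb^*).
\end{equation}
Hence, for real $z$, we have $\dot y=-z\Im(u\upsilon)$ and $\dot\upsilon=i\bar u(y+\eta_\theta)$. The variation of $G$ along $\eta_\theta$ is $G_1=M(0,-i\eta_\theta\bar u/2)$, so $\dot X-[G,X]=-2G_1$. Integrating,
\[
Y_1=-\tfrac12\big(X(T)Y-YX(0)\big),\qquad X(0)=i\theta\sigma_z.
\]
In both cases of the lemma $\upsilon(T)=0$. If $\theta b$ is entire, then $y(T)=\theta$. If $\theta a$ is entire, then $\theta$ is regular at $0$, and Eq.~\eqref{eq:P} gives $(\theta bb^*)_-=(\theta-\theta(0))/z$. In that case $y(T)=2\theta(0)-\theta$. The first column of $Y_1$ gives the stated formulas.
\end{proof}

The second ingredient is a local statement about residues.

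\begin{lemma}\label{lem:sign}
Let $W=W^*$ be meromorphic with a pole at $\zeta$. Let $w\not\equiv0$ and $h$ be entire, with $Ww$ and $Ww^*$ regular at $\zeta$. Assume that $w$ and $w^*$ vanish to the same order at $\zeta$, or that $h(\zeta)h(\bar\zeta)\ne0$. Let $\theta=\theta^*$ range over the rational functions that vanish at infinity, have poles only at $\zeta$ and $\bar\zeta$, and make $\theta w$ entire. If
\[
S(\theta)=\sum_{z\in\{\zeta,\bar\zeta\}}\Res_z\big[W\,(h+i\theta w)(h+i\theta w)^*\big]
\]
is bounded above, then $\zeta$ is real, the pole is simple, and its residue is negative.
\end{lemma}

\begin{proof}
Let $m$ be the order of the pole, and let $\mu,\nu\ge m$ be the orders of $w,w^*$ at $\zeta$. The residues at $\zeta$ and $\bar\zeta$ are complex conjugates.

Suppose first that $\mu=\nu$. Near $\zeta$, write $\theta=g/(z-\zeta)^\mu$. The first $\mu$ Taylor coefficients of $g$ are arbitrary, and they are real if $\zeta$ is real. The quadratic part of $S$ must be nonpositive. Its contribution at $\zeta$ is $\Res_\zeta(\widetilde Wg^2)$, where $\widetilde W=Www^*/(z-\zeta)^{2\mu}$ has a pole of order exactly $m$. This is a nondegenerate quadratic form in the first $m$ coefficients of $g$.

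If $\zeta$ is not real, this form takes every complex value, which is excluded. If $\zeta$ is real and $m\ge2$, the form has the null vector $g=(z-\zeta)^{m-1}$. Being nondegenerate, it is then indefinite, which is also excluded. For real $\zeta$ and $m=1$, it has the sign of $\Res_\zeta W$.

Suppose now that $\mu\ne\nu$. Then $\zeta$ is not real, and after exchanging it with $\bar\zeta$ we may assume $\mu>\nu$. Take
\[
\theta=\frac c{(z-\zeta)^j}+\frac{\bar c}{(z-\bar\zeta)^j},\qquad j=\nu-m+1,\quad c\in\mathbb C\setminus\{0\}.
\]
At $\zeta$, the functions $W\theta w$ and $\theta w^*$ are regular, while $W\theta w^*$ has a simple pole. Thus $S(\theta)-S(0)=\Re[C\,c\,h(\zeta)]$ with a constant $C\ne0$. This is unbounded in $c$, so the case cannot occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Part (b).} The implication (3)$\Rightarrow$(1) is immediate.

For (1)$\Rightarrow$(2), apply Lemma~\ref{lem:quad} to
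\[
P_2=a_1a_1^*+a_2a^*+aa_2^*=-z\,(b_1b_1^*+b_2b^*+bb_2^*).
\]
Put $(w,W)=(b,-\Psi)$ at a $b$-pole, and $(w,W)=(a,\Psi/z)$ at an $a$-pole. Terms divisible by $w$ or $w^*$ have no residue, so
\begin{equation}\label{eq:Q}
Q(\eta)=\frac12\sum_{k,l}(\partial_k\partial_lF)\,P_1(z_k)P_1(z_l)
+\sum_{\text{poles}}\Res\,(Ww_1w_1^*).
\end{equation}

Fix a pole $\zeta$. We have $Y_1=YZ$, with $Z=\int_0^TY(t)^{-1}G_1(t)Y(t)\,dt$. Hence $a_1=aZ_{11}-zb^*Z_{21}$ and $b_1=bZ_{11}+a^*Z_{21}$. At $\zeta$ and at $\bar\zeta$, the value of $w_1$ is therefore a nonzero multiple of $Z_{21}$. The integrand of $Z_{21}$ is $\eta(t)$ times a continuous function that equals $-i\bar u(0)/2$ at $t=0$. So a narrow positive bump $\eta'$ near $t=0$ gives a function $h=w_1$ with $h(\zeta)h(\bar\zeta)\ne0$.

Add to $\eta'$ the variation $\eta_\theta$, with $\theta$ as in Lemma~\ref{lem:sign}. By Lemma~\ref{lem:dress}, $P_1$ does not change. At every pole other than $\zeta$ and $\bar\zeta$, the relevant $w_1$ changes by a regular multiple of $w$, so the residue does not change either. Therefore
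\[
Q(\eta'+\eta_\theta)=Q(\eta')+S(\theta)-S(0).
\]
Since $Q\le0$, Lemma~\ref{lem:sign} applies and gives (2).

For (2)$\Rightarrow$(3), let $\widetilde P\in\PT$. Lemma~\ref{lem:quad} gives
\begin{equation}\label{eq:cert}
\sum_k\kappa_k(\widetilde P-P)(z_k)
=-\sum_{b\text{-poles}}|\Res_\zeta\Psi|\,\frac{1-\widetilde P}{z}\bigg|_{\zeta}
-\sum_{a\text{-poles}}|\Res_\zeta\Psi|\,\frac{\widetilde P(\zeta)}{\zeta}\ \le\ 0 .
\end{equation}
Each term has the required sign by the definition of $\PT$. Since $F$ is concave, $P$ is a maximizer over $\PT$. In particular (3) holds.

\emph{Part (a).} A smooth local maximizer is covered by the argument just given. At a non-smooth one, $\mathcal E$ is open by Lemma~\ref{lem:reg}. The map from $SU(2)^N$ to the populations is also open. The final populations are thus a local maximizer of $F$ on $[0,1]^N$, and hence a global one.

\emph{Part (c).} By the last argument, every maximizer $u$ is smooth. If $\xi_T\equiv0$, then $\Psi=R$. Condition (2) then says that $P(z_k)=1$ when $\kappa_k>0$ and $P(z_k)=0$ when $\kappa_k<0$. By concavity these populations maximize $F$ on the cube, contrary to the assumption. So $\xi_T$ is a nonzero rational function with at most $N-1$ zeros.

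By Eq.~\eqref{eq:three}, $\xi_T=2(R-\Psi)a^*b$, and $R-\Psi$ has only real poles. Hence $a^*b$, and with it $ab$, has at most $N-1$ non-real zeros. Moreover, all but finitely many zeros of $ab$ are positive poles of $\Psi$.

Let $\widetilde P$ be the profile of another maximizer. By concavity the left side of Eq.~\eqref{eq:cert} is nonnegative, so every term on the right vanishes. At each positive pole, $\widetilde P$ and $P$ then take the same extreme value $0$ or $1$, so their difference vanishes to second order. Lemma~\ref{lem:entire}(b) gives $\widetilde P=P$. The count follows from Lemma~\ref{lem:entire}(c,d).
\end{proof}

The proof also tells how to improve a stationary pulse that fails the test. Suppose that $\zeta>0$ is a simple zero of $ab$ at which the residue has the wrong sign. Then $\theta=1/(z-\zeta)$ gives $Q(\eta_\theta)>0$, with $\eta_\theta(t)=2|b(t,\zeta)|^2$. One adds to the laser phase a small multiple of the excited population of a fictitious TLS with Rabi frequency $\sqrt\zeta$.

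\subsection{Population transfers in minimal time}

We first show that a small convex displacement of the profile can be produced by a small change of the pulse.

\begin{lemma}\label{lem:lift}
Let $u\in\UT$ be smooth, suppose that $ab$ has finitely many non-real zeros, and let $\widetilde P\in\PT$. Every neighborhood of $u$ in $\UT$ contains, for all sufficiently small $\epsilon>0$, a pulse with profile $P^\epsilon=(1-\epsilon)P+\epsilon\widetilde P$.
\end{lemma}

\begin{proof}
The function $d_u(v)=T-|\int_0^T\bar uv\,dt|$ is weakly continuous, and
\[
\min_\alpha\|e^{i\alpha}v-u\|_2^2\le2d_u(v).
\]
It therefore suffices to find the pulse in $\mathcal B=\{d_u\le\delta\}$, for arbitrarily small $\delta>0$. By Lemma~\ref{lem:entire}(c,d), the pulses with profile $P$ other than the $e^{i\alpha}u$ form a weakly closed set. For small $\delta$, this set does not meet $\mathcal B$.

Put $\|g\|_n^2=\sum_{j=1}^n2^{-j}g(j)^2$ for $n\le\infty$. An entire function of order at most $1/2$ that vanishes at all positive integers is zero \cite{Levin}. By weak compactness, there is thus a $c>0$ with $\|P_v-P\|_\infty\ge3c$ whenever $d_u(v)=\delta$.

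Let $\epsilon<\min(c,1)$, so that $\|P-P^\epsilon\|_\infty<c$. If $2^{-n/2}<c$, then $\|P_v-P^\epsilon\|_n>c$ whenever $d_u(v)=\delta$. A minimizer $v_n$ of $\|P_v-P^\epsilon\|_n^2$ on $\mathcal B$ therefore has $d_u(v_n)<\delta$, and it is a local minimizer on $\UT$.

Apply Theorem~\ref{thm:fixed}(a) to $n$ systems with $z_j=j$. Since $P^\epsilon\in\PT$, it gives $\|P_{v_n}-P^\epsilon\|_n=0$. Any weak limit point $v\in\mathcal B$ of the $v_n$ has $P_v=P^\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Existence follows from controllability and weak compactness.

\emph{Structure of local optima.} Let $u$ be locally time-optimal with duration $T$. It has no slack, so it is smooth by the PMP and Lemma~\ref{lem:reg}. The target is an orbit of the left and right multiplications of each $Y(z_k)$ by diagonal elements of $SU(2)$. Transversality therefore reads $x_k(T)=x_k(0)=0$. Since the costate is nonzero, $\xi_T\not\equiv0$.

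By Eq.~\eqref{eq:lax}, the function $q=a^*b$ satisfies $q/q^*=\xi_T/\xi_T^*$. Thus, with finitely many exceptions, the conjugate of a zero of $q$ is again a zero. Each large $\mathcal D_j$ contains just one zero of $q$, which must then be real. So $ab$ has finitely many non-real zeros.

\emph{Global optimality.} Let a pulse of duration $\widetilde T\le T$ and profile $\widetilde P$ reach the target. Lemma~\ref{lem:lift} gives $v\in\UT$, as close to $u$ as we wish, with $P_v=(1-\epsilon)P+\epsilon\widetilde P$ and $0<\epsilon<1$. This pulse reaches the target. Some open neighborhood of $u$ contains no shorter pulse that does so. Taking $v$ in this neighborhood, $v$ is itself locally time-optimal.

By the first step, $v$ is smooth and all but finitely many zeros of $a_vb_v$ are real and positive. At these points $P_v\in\{0,1\}$. Both $P$ and $\widetilde P$ must take that extreme value, so $P-\widetilde P$ vanishes to second order. Lemma~\ref{lem:entire}(b), applied to $v$, gives $\widetilde P=P$. For large $s$,
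\[
c^2e^{Ts}\le P(-s^2)=\widetilde P(-s^2)\le e^{\widetilde Ts}.
\]
Hence $\widetilde T=T$. This proves both global optimality and uniqueness of the profile.

\emph{Counting.} Let $T_n\uparrow T$, and let $u_n$ minimize $\sum_k(P(z_k)-P_k^\circ)^2$ on $\mathcal U_{T_n}$. These minima are positive. They tend to zero, as one sees by truncating $u$. A weak limit point of the $u_n$ is therefore time-optimal. By Theorem~\ref{thm:fixed}(c) and Hurwitz's theorem, its function $ab$ has at most $N-1$ non-real zeros. All optimal pulses are smooth and share its profile, so Lemma~\ref{lem:entire}(c,d) gives the remaining statements.
\end{proof}

\subsection{Phase gates}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
After adding a constant to $\varphi$, we have $\Re u\ge0$ and $\Re u\not\equiv0$. For $z<0$, Eq.~\eqref{eq:bloch} then gives $\Re(\bar ab)>0$ at time $T$. So $b$ has no negative zeros. This is the only use of the bound on $\varphi$.

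Consider a costate that satisfies Eq.~\eqref{eq:ext} and has $x_k(0)=x_k(T)$. Put
\[
\rho=\xi_T/b,\qquad C=\diag(\rho,\rho^*),\qquad \tau=\tfrac12(\rho a+\rho^*a^*).
\]
Equation~\eqref{eq:lax} says that $\rho^*=\xi_0/b$ and $L(T)=YC-\tau I$. For $v\in\UT$, let $\delta Y=Y_v-Y$ be the exact difference. Since $\det Y_v=\det Y=1$, we have $\tr(\delta Y\,Y^{-1})=-\det\delta Y$. Hence
\begin{equation}\label{eq:trace}
\tr\big(L(T)\,\delta Y\,Y^{-1}\big)=\rho\,\delta a+\rho^*\delta a^*+\tau\det\delta Y.
\end{equation}
The left side vanishes at $z=0$, and $\rho\,\delta a=O(|z|^{-1/2})$ on $\Gamma_n$. Dividing by $2z$ and integrating, we obtain
\begin{equation}\label{eq:gate}
\mathcal L(v)=\sum\Res\frac\tau2\Big(\delta b\,\delta b^*+\frac{\delta a\,\delta a^*}{z}\Big).
\end{equation}
The same computation applies to the $\epsilon^2$ coefficient of Eq.~\eqref{eq:trace}. It shows that the second variation of $\mathcal L$ is given by Eq.~\eqref{eq:gate} with $a_1,b_1$ in place of $\delta a,\delta b$.

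\emph{Part (a).} Write $dF=\Re\sum_kc_k\,da(z_k)$, $C_k=\diag(c_k,\bar c_k)$ and $\tau_k=\Re[c_ka(z_k)]$. The differential of $J$ is the costate with
\[
X_k(T)=z_k\big(Y(z_k)C_k-\tau_kI\big),\qquad X_k(0)=z_k\big(C_kY(z_k)-\tau_kI\big).
\]
It has $x_k(0)=x_k(T)$, and it satisfies Eq.~\eqref{eq:ext} by stationarity. Inserting it in Eq.~\eqref{eq:Lag} and using Eq.~\eqref{eq:gate} gives
\begin{equation}\label{eq:gatea}
\Re\sum_kc_k\,\delta a(z_k)=\sum\Res W\Big(\delta b\,\delta b^*+\frac{\delta a\,\delta a^*}z\Big),
\qquad W=\frac12\Big(\tau-\sum_k\frac{z_k\tau_k}{z-z_k}\Big).
\end{equation}
The function $\tau b=\frac12(\xi_Ta+\xi_0a^*)$ has at most simple poles at the $z_k$, with residues $z_k\tau_kb(z_k)$. Thus $Wb$ and $Wb^*$ are entire.

The form $Q$ equals $\sum\Res W(b_1b_1^*+a_1a_1^*/z)$ plus a term that depends only on $a_1$. The variations of Lemma~\ref{lem:dress} with $\theta b$ entire leave $a_1$ unchanged. Using the bump $\eta'$ as in Theorem~\ref{thm:fixed}, we may apply Lemma~\ref{lem:sign} with $w=b$. All poles of $W$ are therefore real and simple, with negative residues. They are zeros of $b$, and hence nonnegative. So Eq.~\eqref{eq:gatea} is nonpositive for every $v$, and concavity of $F$ concludes the proof.

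\emph{Part (b).} Each $Y(z_k)$ is diagonal, so $x_k(0)=x_k(T)$. Also $\xi_T\not\equiv0$, since otherwise Eq.~\eqref{eq:lax} would force the whole costate to vanish. Put
\[
\Pi=\prod_k(z-z_k),\qquad w=b/\Pi,\qquad W=\Pi^2\tau/2.
\]
The functions $w$, $Ww$ and $Ww^*$ are entire. Up to a constant phase, the symmetry of $\Delta$ means $u(T-t)=\bar u(t)$, which makes $U$ a symmetric matrix. Thus $b^*$ is a constant multiple of $b$, and $w,w^*$ have the same zeros.

If $\theta w$ is entire, then $\eta_\theta$ preserves $\mathcal E$ to first order, and the second variation of $\mathcal L$ along it is $\sum\Res(W\theta^2ww^*)$. By Lemma~\ref{lem:sign} with $h=0$, the poles of $W$ are again simple and nonnegative, with negative residues. Since $\tau=\rho a-ix$, they include all but finitely many zeros of $b$.

Let a shorter pulse $v$ implement the same gate. Then $\mathcal L(v)=0$, and $\Pi$ divides $\delta a$ and $\delta b$. All terms of Eq.~\eqref{eq:gate} are nonpositive, so they all vanish. Hence $b_v$ vanishes at all but finitely many zeros of $b$. By Lemma~\ref{lem:entire}(a), $b_v/b$ is rational and decays exponentially in $|\omega|$ on the negative axis. So $b_v\equiv0$. Then $a_v$ has no zeros and has order at most $1/2$, which gives $a_v\equiv1$. This contradicts the assumption that the gate is not the identity.
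\end{proof}

\subsection{Traps for $N=2$ TLSs}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
We start from the untilted objective $J_0=2-P(1)-P(2)$. In time $\pi$, the first TLS can be inverted only by moving along a meridian at unit speed, i.e. by a constant pulse of full amplitude. That pulse does not invert the second TLS. So $\max J_0<2$, and Theorem~\ref{thm:fixed}(c) applies.

Let $u$ be a maximizer. It is not constant, because $\sin^2(t/2)+\sin^2(t/\sqrt2)$ is strictly decreasing at $t=\pi$. By Lemma~\ref{lem:entire}(d), $ab$ has exactly one non-real zero, and the maximizers form two disjoint circles $\{e^{i\alpha}u\}$ and $\{e^{i\alpha}\bar u\}$.

Put $q_k=(a^*b)(k)$. As shown in the proof of Theorem~\ref{thm:fixed}(c), the non-real zero of $a^*b$ is a zero of
\[
\xi_T=-\frac{2q_1}{z-1}-\frac{4q_2}{z-2}.
\]
Hence $q_1q_2\ne0$ and $q_1/q_2\notin\mathbb R$.

Choose the targets $|\phi_k\rangle=\cos\epsilon\,|1\rangle+i\sin\epsilon\,(\bar q_k/|q_k|)\,|0\rangle$, with $\epsilon>0$ small. The fidelity of a pulse $v$ is
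\[
2\sin^2\epsilon+\cos2\epsilon\,J_0(v)+\sin2\epsilon\,K(v),\qquad
K(v)=\sum_k\frac{\sqrt k}{|q_k|}\Re\big[\bar q_k\,(a_v^*b_v)(k)\big].
\]
We have $K(u)=\sum_k\sqrt k\,|q_k|$. On the circle of $\bar u$, we have $K\le|\sum_k\sqrt k\,\bar q_k^{\,2}/|q_k||$. This is strictly less than $K(u)$, because $q_1/q_2\notin\mathbb R$.

Take $\delta>0$ so small that $\{d_{\bar u}\le\delta\}$ misses the circle of $u$, and let $v_\epsilon$ maximize the fidelity on this weakly compact set. As $\epsilon\to0$, all weak limit points of $v_\epsilon$ lie on the circle of $\bar u$. For small $\epsilon$ we thus have $d_{\bar u}(v_\epsilon)<\delta$, so $v_\epsilon$ is a local maximizer on $\UT$. It is not global, since $J_0(v_\epsilon)\le J_0(u)$ and $K(v_\epsilon)<K(u)$.
\end{proof}

\section{Conclusion}

For population transfers driven by a global pulse under perfect blockade, local optimality implies global optimality. This holds for any number of TLSs, at any fixed duration for concave $C^2$ objectives, and in minimal time. In particular, any solution of the quartic-potential equation of Ref.~\cite{AJP} that is locally time-optimal for \textbf{Case (i)} is the optimum, and it is unique up to $\varphi\mapsto\pm\varphi+\alpha$.

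Our statements concern pulses in continuous time, and they do not exclude traps caused by a fixed discretization. For gates they require prescribed phases and a bound on the range of $\varphi$. The CZ pulse of Ref.~\cite{JP}, as computed numerically, has a symmetric detuning and a phase range of about $1.4$. However, we have not verified its second-order condition, and Theorem~\ref{thm:gate} does not compare different values of the free single-qubit phase in \textbf{Case (ii)} of Ref.~\cite{AJP}. The bound on $\varphi$ only serves to exclude negative zeros of $b$. We leave open whether such zeros can produce traps for gates with prescribed phases.

\appendix
\section{Estimates on entire functions}

For a smooth pulse, write $U=e^{i\varphi(t)\sigma_z/2}\,V\,e^{-i\varphi(0)\sigma_z/2}$. Then
\[
i\dot V=\tfrac12(\omega\sigma_x+\Delta\sigma_z)V.
\]
A phase variation replaces $\Delta$ by $\Delta+\epsilon\dot\eta$. For complex $|\epsilon|\le1$, Gronwall's inequality bounds $U(T)$ by a constant times $E$. Cauchy's estimates in $\epsilon$ then give $a_j=O(E)$ and $P_j=O(E^2)$.

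\begin{proof}[Proof of Lemma~\ref{lem:entire}]
(a) For large $|\omega|$, substitute $V=(I+i\Delta\sigma_y/2\omega)\widetilde V$. This gives $i\,d\widetilde V/dt=(\frac\omega2\sigma_x+O(1/|\omega|))\widetilde V$. By Duhamel's formula,
\begin{align*}
a&=e^{i(\varphi(T)-\varphi(0))/2}\cos(T\omega/2)+O(E/|\omega|),\\
\omega b&=e^{-i(\varphi(T)+\varphi(0))/2}\sin(T\omega/2)+O(E/|\omega|).
\end{align*}
Outside the discs $|T\omega-\pi j|<1$, $j\in\mathbb Z$, both trigonometric factors have modulus at least a constant times $E$. Rouch\'e's theorem counts the zeros inside the discs.

(b) The function $g/(ab)^2$ has finitely many poles. It is $O(|z|E^{-2})$ on the $\Gamma_n$ and far out on the negative axis. The first bound shows that it is rational, and the second that it is zero.

(c) Fix $t$, and let $\omega=is$ with $s$ real. The common final propagator $A$ has determinant one, and $\|A\|\ge ce^{T|s|/2}$ by (a). Choose an orthonormal basis $e_+,e_-$ with $\|Ae_-\|=\|A\|^{-1}$. Propagating forward from $0$ and backward from $T$, we find for either pulse
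\[
\|U(t)e_+\|\le e^{t|s|/2},\qquad
\|U(t)e_-\|\le e^{(T-t)|s|/2}\|A\|^{-1}\le c^{-1}e^{-t|s|/2}.
\]
The matrix with columns $e^{-t|s|/2}U(t)e_+$ and $e^{t|s|/2}U(t)e_-$ is therefore bounded in $s$. Its determinant has modulus one, so its inverse is bounded too. Hence $U_v(t)U_u(t)^{-1}$ is bounded on the imaginary axis.

This matrix is also unitary on the real axis, and it is entire of exponential type. By the Phragm\'en--Lindel\"of principle in each quadrant \cite{Levin}, it is bounded, and hence equal to $I$. Differentiation at $\omega=0$ gives $\int_0^tv=\int_0^tu$ for all $t$.

(d) Entire functions of order at most $1/2$ are determined by their zeros up to a constant factor \cite{Levin}. Since $a_va_v^*=aa^*$ and $b_vb_v^*=bb^*$, the zeros of $a_v$ and $b_v$ are obtained from those of $a$ and $b$ by conjugating some of the $n$ non-real ones. The constant in $a_v$ is fixed by $a_v|_{z=0}=1$, and the modulus of the constant in $b_v$ is fixed by $P$. This gives the bound $2^n$.

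For $n\le1$, the possibilities are $(a,b)$ and $(a^*,b^*)$ up to the phase of $b$. Part (c) identifies the pulses as $e^{i\alpha}u$ and $e^{i\alpha}\bar u$. For $n=0$ the two possibilities coincide, so $\bar u=e^{i\alpha}u$ and $u$ is constant.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint} (Springer, 2004).
\bibitem{Khaneja} N. Khaneja, T. Reiss, C. Kehlet, T. Schulte-Herbr\"uggen, and S. J. Glaser, J. Magn. Reson. \textbf{172}, 296 (2005).
\bibitem{Rabitz} H. Rabitz, M. Hsieh, and C. Rosenthal, Science \textbf{303}, 1998 (2004).
\bibitem{Pechen} A. Pechen and N. Il'in, Coherent control of a qubit is trap-free, arXiv:1407.5175.
\bibitem{Zhdanov} D. V. Zhdanov and T. Seideman, Role of control constraints in quantum optimal control, arXiv:1507.08785.
\bibitem{Larocca} M. Larocca, P. Poggi, and D. Wisniacki, Quantum optimal control: Landscape structure and topology, arXiv:1802.05683.
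\bibitem{Day} A. G. R. Day, M. Bukov, P. Weinberg, P. Mehta, and D. Sels, Phys. Rev. Lett. \textbf{122}, 020601 (2019).
\bibitem{Wang} J. Wang, Y. Dong, and L. Lin, On the energy landscape of symmetric quantum signal processing, arXiv:2110.04993.
\bibitem{JP} S. Jandura and G. Pupillo, Quantum \textbf{6}, 712 (2022).
\bibitem{Cesa} F. Cesa and H. Pichler, Phys. Rev. Lett. \textbf{131}, 170601 (2023).
\bibitem{Fromonteil} C. Fromonteil, R. Tricarico, F. Cesa, and H. Pichler, Hamilton-Jacobi-Bellman equations for Rydberg-blockade processes, arXiv:2402.12956.
\bibitem{Boozer} A. D. Boozer, Time-optimal synthesis of SU(2) transformations for a spin-1/2 system, arXiv:1109.5412.
\bibitem{Zhao} Y. Zhao \emph{et al.}, Certifying the Rydberg-exposure limit of a globally driven controlled-Z gate, arXiv:2611.07388.
\bibitem{AJP} F. Astolfi, S. Jandura, and G. Pupillo, Pontryagin Maximum Principle for Rydberg-blockaded state-to-state transfers: A semi-analytic approach, arXiv:2512.13549.
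\bibitem{LYC} G. H. Low, T. J. Yoder, and I. L. Chuang, Phys. Rev. X \textbf{6}, 041067 (2016).
\bibitem{Gilyen} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, in \emph{Proceedings of STOC 2019}, p. 193.
\bibitem{Gaudin} M. Gaudin, J. Physique \textbf{37}, 1087 (1976).
\bibitem{ZS} V. E. Zakharov and A. B. Shabat, Funct. Anal. Appl. \textbf{13}, 166 (1979).
\bibitem{Legat} B. Legat, C. Yuan, and P. A. Parrilo, Low-rank univariate sum of squares has no spurious local minima, arXiv:2205.11466.
\bibitem{Levin} B. Ya. Levin, \emph{Lectures on Entire Functions} (American Mathematical Society, 1996).
\end{thebibliography}

\end{document}
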